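# The Second-Order Rate of the Gaussian Two-Hop Relay-Eavesdropper Channel with Two-Block Delay and Multiblock Secrecy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A block Markov relay code may have to deliver each message within two blocks, while the eavesdropper is free to combine all blocks. We determine the rate cost of this deadline for two orthogonal Gaussian hops with no direct link, when the eavesdropper hears each hop at a lower SNR than its receiver. Blocks have length $n$, each message has error probability at most $\epsilon$, the *total* leakage over infinitely many blocks is at most $\eta$, and a finite start-up period is allowed. If $\epsilon\le n^{-1/2}$ and $\log(1/\epsilon)=o(n)$, then for every $\eta>0$ the optimal backoff from secrecy capacity is asymptotic to $\sqrt{2nV\log(1/\epsilon)}$ nats per block, where

$$V=\frac{(P-S)(P+2)}{(1+P)^2(S+2)}.$$

Here $P$ and $S$ are the receiver's and the eavesdropper's SNRs on the bottleneck hop. The same formula holds for the Gaussian wiretap channel with a one-block deadline. The constant $V$ is smaller than the dispersion of the receiver's own channel by a factor exceeding $1+S/2$. The converse uses a contracting transport map and allows encoders and decoders with unlimited memory.

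## I. Introduction

Lai and El Gamal [1] introduced the relay-eavesdropper channel, together with noise forwarding (NF), in which the relay sends random codewords to confuse the eavesdropper (Eve). Iyer [2] proposed a sliding window scheme that lets the intended receiver (Bob) decode after two blocks, and stressed that Eve's equivocation must then be computed over all blocks jointly. Bob and Eve thus work on different time scales.

A delay counted in blocks says little until we know how long a block must be. We ask how short the blocks can be at a given gap to secrecy capacity, when Bob has a two-block deadline and Eve has none.

Without secrecy, a Gaussian channel of SNR $P$ loses about $\sqrt{2nV_0\log(1/\epsilon)}$ nats per block when $\epsilon$ vanishes subexponentially. Here $V_0=P(P+2)/(2(1+P)^2)$ is the channel dispersion [3]; see [4] for streaming over discrete channels. For a single block of the Gaussian wiretap channel [5], Yang, Schaefer and Poor [6] gave second-order bounds that do not coincide. Their achievable rate pays for Bob's dispersion and also for Eve's, and the second payment grows as the permitted leakage shrinks.

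We solve the multiblock problem for the Gaussian wiretap channel and for two orthogonal Gaussian hops joined by a block Markov relay. We assume that Eve is weaker on each hop, that a finite start-up period is allowed, and that $e^{-o(n)}\le\epsilon\le n^{-1/2}$. The payment for Eve disappears, and the payment for Bob falls strictly below $V_0$.

*The idea is that only the message has a deadline; the randomness that confuses Eve does not.* An encrypted message selects a cloud center, and the randomness selects a satellite at a rate on the edge of decodability. Bob then has two ways to identify the cloud, and the noise must defeat both. Our main technical contribution is a converse showing that no code does better.

Several ingredients have precedents. Stored keys were used to meet secrecy deadlines on fading channels in [7], and chaining across blocks was used for strong secrecy in [8]. The benefit of using the satellite codebook when decoding a cloud was studied in [9]. Borade, Nakiboğlu and Zheng [10] showed that, on discrete channels without feedback, special bits cannot have a positive error exponent at capacity. Tan [11] recently found the second-order region of the Gaussian broadcast channel along its curved boundary. In our problem both layers go to one receiver, so first-order optimality does not force a superposition structure.

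Our converse uses triangular transport to a Gaussian, as in Rioul's proof of the entropy power inequality [12]. It also uses a one-dimensional contraction property known from [13], [14], and a comparison of divergences in the spirit of [15].

## II. Model: Two-Hop Relay-Eavesdropper Channel

Logarithms are natural, $\mathsf C(x)=\frac12\log(1+x)$, and $\mathbf Y^{[j]}$ denotes blocks $1,\dots,j$. Hop 1 joins the transmitter (Alice) to a trusted full-duplex relay, and hop 2 joins the relay to Bob. In block $j=1,2,\dots$ of hop $k$, the receiver and Eve observe

$$\mathbf Y_{k,j}=\mathbf X_{k,j}+\mathbf N_{k,j},\qquad \mathbf Z_{k,j}=\sqrt{g_k}\,\mathbf X_{k,j}+\mathbf N'_{k,j}.$$

The noises are independent standard Gaussian vectors in $\mathbb R^n$. We assume $0<g_k<1$ and $\|\mathbf X_{k,j}\|^2\le nP_k$ in every block, with $P_k>0$. Eve's SNR is $S_k=g_kP_k$.

An $(n,M,\epsilon,\eta)$ code has an arbitrary finite number $j_0$ of start-up blocks, which carry no messages. At the start of each block $j>j_0$, Alice receives an independent message $W_j$, uniform on $\mathbb Z_M$. Then:

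- $\mathbf X_{1,j}$ depends on the messages received so far and on Alice's private randomness.
- $\mathbf X_{2,j}$ depends on $\mathbf Y_1^{[j-1]}$ and on the relay's private randomness. This is the block Markov restriction.
- Bob's estimate $\hat W_j$ depends on $\mathbf Y_2^{[j+1]}$. This is the two-block deadline.

There is no feedback and no pre-shared key. We require

$$\text{reliability:}\quad \sup_{j>j_0}\Pr[\hat W_j\ne W_j]\le\epsilon,$$

$$\text{multiblock secrecy:}\quad I_B:=I\big(W^{[B]};\mathbf Z_1^{[B+1]},\mathbf Z_2^{[B+1]}\big)\le\eta\quad\text{for all }B.$$

Let $M^*(n,\epsilon,\eta)$ be the largest feasible $M$. A *one-hop code* is defined in the same way using hop 1 alone, with $\hat W_j$ a function of $\mathbf Y_1^{[j]}$.

## III. Matching Inner and Outer Bounds

Write $L=\log(1/\epsilon)$ and

$$V(P,S)=\frac{(P-S)(P+2)}{(1+P)^2(S+2)}.$$

Thus $V(P,0)$ is the usual dispersion. Put $C_k=\mathsf C(P_k)-\mathsf C(S_k)$ and $C_s=\min(C_1,C_2)$. Let $V_s$ be the largest $V(P_k,S_k)$ among the hops with $C_k=C_s$.

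**Theorem 1.** *Let $\epsilon=\epsilon_n$ satisfy $\epsilon\le n^{-1/2}$ and $L=o(n)$. For every sequence $\eta_n\in(0,\infty)$,*

$$\log M^*(n,\epsilon,\eta_n)=nC_s-(1+o(1))\sqrt{2nV_sL}.\tag{1}$$

*The upper bound remains valid under the weaker secrecy requirement $\limsup_B I_B/B=o(\sqrt{nL})$. Both statements hold for one-hop codes, with $C_1$ and $V(P_1,S_1)$ in place of $C_s$ and $V_s$.*

In terms of the gap $\delta=C_s-\frac1n\log M^*$, equation (1) reads $n\sim 2V_sL/\delta^2$. For comparison, the standard sphere-packing argument gives the following bound for coding within a single block.

**Proposition 2.** *Let $\log n=o(L)$ and $L=o(n)$. A single-block code for one hop, with error probability $\epsilon$ and leakage $I(W;\mathbf Z)=o(\sqrt{nL})$, satisfies*

$$\log M\le n[\mathsf C(P)-\mathsf C(S)]-(1-o(1))\sqrt{2nV(P,0)L}.$$

**Remark 3.** In this range, single-block coding needs blocks that are asymptotically longer by at least the factor

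$$\frac{V(P,0)}{V(P,S)}=\frac{P}{P-S}\Big(1+\frac S2\Big).$$

With Bob at 20 dB and Eve at 10 dB, the factor is $20/3$.

Sections IV and V prove the lower bound in (1). Section VI proves the upper bound and Proposition 2.

## IV. Achievability Scheme

We first treat one hop. Drop the index $k$, write $V=V(P,S)$, and fix $\zeta>0$. Since the relay will forward estimates that need not be uniform, we allow any message law.

**Proposition 4.** *Let $\epsilon$ be as in Theorem 1 and let $n$ be large. Suppose $\eta>0$ and*

$$\log M\le n[\mathsf C(P)-\mathsf C(S)]-(1+2\zeta)\sqrt{2nVL}.$$

*For every sufficiently large $j_0$ and every joint law of $(W_j)_{j>j_0}$, there is a one-hop code with error probability at most $\epsilon$ per message and total leakage at most $\eta$.*

Divide each block into $m$ data symbols and $r$ spare symbols, and set

$$r=\lceil\sqrt n\,L^{1/8}\rceil,\quad m=n-r,\quad S'=S+\frac{L^{1/4}}{\sqrt n},\quad \tilde M=\lceil e^{m\mathsf C(S')}\rceil.$$

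These adjustments cost $o(\sqrt{nL})$ nats, so

$$\log M\le m[\mathsf C(P)-\mathsf C(S')]-(1+\zeta)\sqrt{2mVL}.\tag{2}$$

*Codebook Generation:* Draw $2M$ cloud centers $\mathbf u(a)$ independently and uniformly from the sphere of radius $\sqrt{m(P-S')}$ in $\mathbb R^m$. For each $a$, draw $\tilde M$ satellites $\mathbf s(a,\tilde a)$ independently and uniformly from the sphere of radius $\sqrt{mS'}$ in $\mathbf u(a)^\perp$. Each codeword $\mathbf x(a,\tilde a)=\mathbf u(a)+\mathbf s(a,\tilde a)$ is uniform on the sphere of radius $\sqrt{mP}$.

*Cloud Decoding:* For vectors in a $d$-dimensional space, put $\iota(\mathbf v,\mathbf y)=-(d-1)\log\sin\angle(\mathbf v,\mathbf y)$ if the angle is acute, and $\iota=0$ otherwise. If $\mathbf v$ has a uniform direction independent of $\mathbf y$, then

$$\Pr[\iota(\mathbf v,\mathbf y)\ge t]\le e^{-t}.\tag{3}$$

Indeed, a unit-sphere cap of angular radius $\vartheta\le\pi/2$ lies in a ball of radius $\sin\vartheta$, and surface area is monotone on convex bodies.

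The receiver *accepts* $a$ if either

$$\iota(\mathbf u(a),\mathbf Y)\ge\log M+2L\quad\text{or}\quad\max_{\tilde a}\iota(\mathbf x(a,\tilde a),\mathbf Y)\ge\log(M\tilde M)+2L.\tag{4}$$

It outputs the accepted index if there is exactly one.

**Lemma 5.** *Some choice of the codebook and of $M$ of its clouds has the following properties. For every $a$, with $\tilde A$ uniform, the cloud is misdecoded with probability at most $\epsilon/2$. For uniform $\Theta=(A,\tilde A)$,*

$$H(\Theta|\mathbf Y)=O(\sqrt n),\qquad H(\Theta|\mathbf Z)\ge\log M+m[\mathsf C(S')-\mathsf C(S)].\tag{5}$$

*Proof.* By (3), a wrong cloud is accepted with probability at most $4e^{-2L}$. For the transmitted $\mathbf x=\mathbf u+\mathbf s$, define

$$\alpha_1=\frac{\langle\mathbf N,\mathbf u\rangle}{\sqrt m\|\mathbf u\|},\qquad\alpha_2=\frac{\langle\mathbf N,\mathbf s\rangle}{\sqrt m\|\mathbf s\|},\qquad\alpha_3=\frac{\|\mathbf N\|^2}{m}-1.$$

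Outside an event of probability $e^{-2L}$, we have $\|\alpha\|^2=O(L/m)$. The squared distances of $\mathbf Y$ from the origin, the line $\mathbb R\mathbf u$ and the line $\mathbb R\mathbf x$ are $md_0$, $md_1$ and $md_2$, where

$$\begin{aligned}d_0&=1+P+2\sqrt{P-S'}\,\alpha_1+2\sqrt{S'}\,\alpha_2+\alpha_3,\\ d_1&=1+S'+2\sqrt{S'}\,\alpha_2+\alpha_3-\alpha_1^2,\\ d_2&=1+\alpha_3+O(\|\alpha\|^2).\end{aligned}$$

For small $\alpha$, the two scores of the transmitted codeword are $\iota_i=\frac{m-1}2\log(d_0/d_i)$, $i=1,2$. Choose the weight

$$\kappa=\frac{P-S'}{(1+P)(2+S')}\in(0,1).$$

It satisfies $\frac1{1+P}-\frac{1-\kappa}{1+S'}=-\kappa$. Taylor expansion therefore gives

$$(1-\kappa)\iota_1+\kappa\iota_2=m[\mathsf C(P)-(1-\kappa)\mathsf C(S')]+\ell+O(L),$$

$$\ell=m\Big[\frac{\sqrt{P-S'}}{1+P}\,\alpha_1-\kappa\sqrt{S'}\,\alpha_2-\kappa\alpha_3\Big].$$

If both tests in (4) fail, the weighted score is below $\log M+\kappa\log\tilde M+2L$. By (2), this forces

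$$\ell\le-(1+\zeta)\sqrt{2mVL}+O(L).\tag{6}$$

We can write $\ell=\langle\mathbf w,\mathbf N\rangle-\kappa(\|\mathbf N\|^2-m)$, where

$$\frac{\|\mathbf w\|^2}{m}+2\kappa^2=\frac{P-S'}{(1+P)^2}+\kappa^2(S'+2)=V(P,S').$$

Hence $\log\mathbb Ee^{-t\ell}=\frac12mt^2(V(P,S')+O(t))$ for small $t$. Chernoff's bound with $t=\sqrt{2L/(mV)}$ shows that (6) has probability at most $e^{-(1+2\zeta)L+o(L)}$. The average cloud error probability is thus $o(\epsilon)$.

Next, rank the satellites of the true cloud by their scores against the projection of $\mathbf Y$ onto $\mathbf u^\perp$. Let $\iota_3\ge0$ be the true satellite's score and $\rho$ its rank. For small $\alpha$,

$$\iota_3=\frac{m-2}{2}\log\frac{d_1}{1+\alpha_3-\alpha_1^2-\alpha_2^2}.$$

It follows that $(\log\tilde M-\iota_3)^+=O(1+m\|\alpha\|)$ for all $\alpha$. By (3) and Jensen's inequality,

$$\mathbb E\log\rho\le\mathbb E\log(1+\tilde Me^{-\iota_3})=O(\sqrt n).$$

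For a fixed codebook, comparison with the distribution proportional to $1/\rho$ gives

$$H(\tilde A|A,\mathbf Y)\le H(\rho)\le\mathbb E\log\rho+\log(1+\log\tilde M).$$

Fix a codebook for which this conditional entropy and the error probability are at most three times their means. Keep the $M$ clouds with the smallest error probabilities. Each has error probability $o(\epsilon)$, and the conditional entropy at most doubles.

Fano's inequality gives $H(A|\mathbf Y)\le\log2+\epsilon\log M=O(\sqrt n)$, which proves the first part of (5). The second follows from $I(\Theta;\mathbf Z)\le m\mathsf C(S)$. ∎

The spare symbols take the values $\pm\sqrt P$. Let $2c_0>0$ be the receiver's capacity with this input alphabet. By (5), for large $n$,

$$H(\Theta|\mathbf Y)<c_0r,\qquad H(\Theta|\mathbf Z)>\log M+c_0r+2.\tag{7}$$

For the rest of the construction, $n$ is fixed.

*Transmitter Encoding:* Group the blocks into epochs $e=1,2,\dots$ of $b_e=b_0+e$ blocks each. Bold symbols with subscript $e$ denote sequences over epoch $e$. From the indices $\boldsymbol\Theta_e$ sent in that epoch, the transmitter computes two hashes, chosen in Section V:

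- a check $J_e$, in a set of size $|\mathcal J_e|=\lceil\exp(b_ec_0r)\rceil$;
- a key $\mathbf K_{e+2}\in\mathbb Z_M^{b_{e+2}}$.

The check is sent on the spare symbols of epoch $e+1$, using an ordinary channel code.

Every block uses a fresh uniform satellite index. Epochs 1 and 2 form the start-up period and use fresh uniform cloud indices. They may be preceded by any number of idle blocks. For $e\ge3$, the cloud indices are

$$\mathbf A_e=\mathbf W_e+\boldsymbol\Omega_e+\mathbf K_e\pmod M,\tag{8}$$

where $\Omega$ is a public shift sequence, also fixed in Section V. The addition is componentwise, so the encoder is causal.

*Decoding at the Receiver:* At the end of epoch $e+1$, the receiver decodes $J_e$, uses it with $\mathbf Y_e$ to recover $\boldsymbol\Theta_e$, and computes $\mathbf K_{e+2}$. Each key is therefore available before it is needed. At the end of every message block, the receiver decodes the cloud by (4) and inverts (8).

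*Relay Encoding:* The relay acts as the receiver of such a code on hop 1 and as the transmitter of another on hop 2. Its estimate $\tilde W_j$, formed at the end of block $j$, is its message for block $j+1$.

**Remark 6.** The relay's satellites are forwarded noise in the sense of [1]. Bob need not recover them by the message deadline. Their codebook nevertheless helps him meet it, through the second test in (4).

## V. Equivocation Calculations

We now complete the proof of Proposition 4. For the moment, let $\Omega$ be i.i.d. uniform and independent of the messages. Then $W'=W+\Omega$ is i.i.d. uniform. By (8), so are the indices $\Theta$ of all blocks. Let $\mathbf Y_e$ and $\mathbf Z_e$ denote the observations of the data symbols in epoch $e$.

*One epoch.* Choose both hashes as independent uniformly random functions, and let $Q_e=|\mathcal J_e|M^{b_{e+2}}$. For $0<s\le1$, the union bound shows that maximum a posteriori recovery of $\boldsymbol\Theta_e$ from $(\mathbf Y_e,J_e)$ fails with average probability at most

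$$|\mathcal J_e|^{-s}\,\mathbb E\big[P(\boldsymbol\Theta_e|\mathbf Y_e)^{-s}\big].$$

Jensen's inequality gives the privacy amplification bound of [16]. On average over the hashes,

$$\begin{aligned}\log Q_e-H(J_e,\mathbf K_{e+2}|\mathbf Z_e)&\le\mathbb E\log\big(1+Q_eP(\boldsymbol\Theta_e|\mathbf Z_e)\big)\\&\le s^{-1}Q_e^s\,\mathbb E\big[P(\boldsymbol\Theta_e|\mathbf Z_e)^s\big].\end{aligned}$$

Both moments factor over the blocks of the epoch. For large $b_0$, we have $\log Q_e\le b_e(\log M+c_0r+1)$. By (7), both bounds then decay exponentially in $b_e$ if $s$ is small. So does the error probability for $J_e$, which is sent at about half of capacity.

We may therefore fix the hashes so that, for some $\gamma>0$ independent of $e$ and $b_0$, recovery of $\boldsymbol\Theta_e$ fails with probability at most $\exp(-\gamma b_e)$ and

$$H(\mathbf K_{e+2}|\mathbf Z_e,J_e)\ge b_{e+2}\log M-\exp(-\gamma b_e).\tag{9}$$

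Put $\xi=\sum_{e\ge1}\exp(-\gamma b_e)$. This tends to zero as $b_0\to\infty$.

*All epochs.* Eve's observation through epoch $E$ is a noisy function of $\mathcal O=(\mathbf Z_e,J_e)_{e\le E}$. By (8), $\mathbf W'_f$ is a function of $\boldsymbol\Theta_f$ and $\boldsymbol\Theta_{f-2}$. Expanding backwards in time,

$$\begin{aligned}H(\mathbf W'_3,\dots,\mathbf W'_E|\mathcal O)&=\sum_{e=3}^EH(\mathbf W'_e|\mathcal O,\mathbf W'_{e+1},\dots,\mathbf W'_E)\\&\ge\sum_{e=3}^EH\big(\mathbf W'_e\,\big|\,\mathcal O,(\boldsymbol\Theta_f)_{f\le E,\,f\ne e-2}\big)\\&=\sum_{e=3}^EH(\mathbf K_e|\mathbf Z_{e-2},J_{e-2})\\&\ge\sum_{e=3}^Eb_e\log M-\xi.\end{aligned}$$

The third line uses the independence of the pairs $(\boldsymbol\Theta_f,\mathbf Z_f)$, and the last uses (9). Thus, for every horizon,

$$I(W;\mathcal O|\Omega)\le I(W,\Omega;\mathcal O)=I(W';\mathcal O)\le\xi.$$

By monotone convergence and Markov's inequality, some fixed sequence $\Omega$ makes both the total leakage and the probability of ever computing a wrong key at most $3\xi$. The cloud error bound of Lemma 5 holds for each cloud, so it survives this choice. Taking $3\xi\le\min(\eta,\epsilon/2)$ proves Proposition 4. The required $b_0$ does not depend on the message law. ∎

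*Two hops.* Apply Proposition 4, with $\epsilon/2$ and $\eta/2$, first to Alice's messages and then to the relay's estimates. The error probabilities add. Since $(W,\mathbf Z_1)\to\tilde W\to\mathbf Z_2$ is a Markov chain of entire sequences,

$$I(W;\mathbf Z_1,\mathbf Z_2)\le I(W;\mathbf Z_1)+I(\tilde W;\mathbf Z_2)\le\eta.$$

Letting $\zeta\downarrow0$ gives the lower bound in Theorem 1.

## VI. Converse

### A. The cost of reliability in one block

The next result bounds the information advantage over Eve that one block can generate while delivering a message reliably. The variable $F$ will be the receiver's past.

**Theorem 7.** *Fix $0<S<P$ and $0\le g<1$. For each $n$, let $W$ be uniform on $M$ values and independent of $F$. Let $\mathbf X\in\mathbb R^n$ have any joint law with $(F,W)$ such that $\|\mathbf X\|^2\le nP$. Let $\mathbf Y=\mathbf X+\mathbf N$ and $\mathbf Z=\sqrt g\,\mathbf X+\mathbf N'$, with standard Gaussian noises independent of $(F,W,\mathbf X)$.*

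*Suppose that $W$ can be decoded from $(F,\mathbf Y)$ with error probability at most $e^{-L}$, where $L\to\infty$ and $L=o(n)$. If $\liminf\frac1n\log M\ge\mathsf C(P)-\mathsf C(S)$, then*

$$I(\mathbf X;\mathbf Y|F)-I(\mathbf X;\mathbf Z|F)\le n[\mathsf C(P)-\mathsf C(gP)]-(1-o(1))\sqrt{2nV(P,S)L}.$$

*Proof.* Write $V=V(P,S)$ and $\beta=1/(1+P)$. We will move $\mathbf Y$ slightly, keeping it decodable while bringing its law closer to a Gaussian.

**Step 1: Reduction to divergences.** We may assume $\|\mathbf X\|^2=nP$. Indeed, appending one symbol to make the energy exactly $(n+1)P$ changes each mutual information by $O(\log n)$.

Let $q=\mathcal N(0,(1+P)I)$ and $q'=\mathcal N(0,(1+gP)I)$. Define

$$D_Y=\mathbb E\,D(P_{\mathbf Y|F}\|q),\qquad D_Z=\mathbb E\,D(P_{\mathbf Z|F}\|q').$$

Then $I(\mathbf X;\mathbf Y|F)=n\mathsf C(P)-D_Y$ and $I(\mathbf X;\mathbf Z|F)=n\mathsf C(gP)-D_Z$. We must prove

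$$D_Y-D_Z\ge(1-o(1))\sqrt{2nVL}.\tag{10}$$

**Step 2: A contraction.** Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Write $\mathbb E_i$ for expectation given $(F,W,Y^{i-1})$. The conditional density of $Y_i$ is $p_i(y)=\mathbb E_i\varphi(y-X_i)$. Define

$$T_i(y)=\Phi^{-1}\big(\mathbb E_i\Phi(y-X_i)\big),\qquad G_i=T_i(Y_i),\qquad\tau_i=T_i'(Y_i).$$

The $G_i$ are i.i.d. standard normal. The function $\mathcal I=\varphi\circ\Phi^{-1}$ is concave, since $\mathcal I''=-1/\mathcal I$. Therefore

$$p_i(y)=\mathbb E_i\,\mathcal I(\Phi(y-X_i))\le\mathcal I\big(\mathbb E_i\Phi(y-X_i)\big)=\varphi(T_i(y)).$$

Since $T_i'=p_i/\varphi(T_i)$, we obtain

$$0<T_i'\le1.\tag{11}$$

Let $p$ be the density of $\mathbf Y$ given $(F,W)$. Multiplying the identities $\tau_i=p_i(Y_i)/\varphi(G_i)$ gives

$$\sum_i\log\tau_i=\log\frac{p(\mathbf Y)}{q(\mathbf Y)}-n\mathsf C(P)+\frac{\|\mathbf G\|^2-\beta\|\mathbf Y\|^2}{2}.$$

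The last term is $o_P(n)$, where $o_P$ refers to convergence in probability. Given $F$, the decoding sets are disjoint, so their $q$-measures sum to at most one. It follows that

$$\Pr\big[p(\mathbf Y)\le Me^{-\sqrt n}q(\mathbf Y)\big]\le e^{-L}+e^{-\sqrt n}.$$

With $\tau_0=(1+S)^{-1/2}$, the rate hypothesis now yields

$$\frac1n\sum_i\log\tau_i\ge\log\tau_0-o_P(1).\tag{12}$$

**Step 3: The displacement.** Put

$$c=\frac{(1+\beta)\tau_0}{1+\tau_0^2}\le\frac{1+\beta}{2},\qquad v_i=cG_i-\beta Y_i,\qquad\dot v_i=c\tau_i-\beta.$$

Here $\dot v_i=\partial v_i/\partial Y_i$, and $|\dot v_i|\le1$ by (11). Define

$$\Gamma=\sum_i(\dot v_i-\beta Y_iv_i),\qquad\Lambda=\sum_i(v_i^2+\dot v_i^2),\qquad\Xi=\sum_i(N_iv_i-\dot v_i).$$

As we shall see, a displacement by $t\mathbf v$ reduces divergence by about $t\Gamma$ and costs about $t^2\Lambda/2$ in log-likelihood. Direct expansion gives

$$2\Gamma-\Lambda=\sum_i\psi(\log\tau_i)-n(2\beta+\beta^2)-c^2\|\mathbf G\|^2+\beta^2\|\mathbf Y\|^2,$$

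where $\psi(x)=2c(1+\beta)e^x-c^2e^{2x}$.

Since $2c\le1+\beta$, the function $\psi$ is increasing and convex on $(-\infty,0]$. By (11), every $\log\tau_i$ lies in this interval. Jensen's inequality and (12) give

$$\begin{aligned}\frac{2\Gamma-\Lambda}{n}&\ge\psi(\log\tau_0)-c^2-\beta(1+\beta)-o_P(1)\\&=\frac{(1+\beta)^2}{2+S}-\beta(1+\beta)-o_P(1)\\&=V-o_P(1).\end{aligned}\tag{13}$$

Given $(F,W,\mathbf X,Y^{i-1})$, the variable $v_i$ is a function of the standard normal $N_i$ with derivative $\dot v_i$. Gaussian integration by parts shows that $N_iv_i-\dot v_i$ has conditional mean zero and second moment $\mathbb E(v_i^2+\dot v_i^2)$. Hence $\mathbb E\,\Xi^2=\mathbb E\Lambda=O(n)$.

Fix $\zeta\in(0,1/2)$. The event $\mathcal A$ on which

$$2\Gamma-\Lambda\ge(1-\zeta)nV,\quad\Lambda\le5n,\quad\beta^2\|\mathbf Y\|^2\le n,\quad|\Xi|\le\sqrt n\,L^{1/4}$$

has probability tending to one. On $\mathcal A$ we have $\Gamma\ge nV/4$, and Cauchy–Schwarz gives $\Gamma^2\le2n\Lambda$. So $\Lambda/n$ lies between two positive constants.

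On $\mathcal A$, let $\hat t$ be $\sqrt{2(1-\zeta)L/\Lambda}$ rounded down to an integer power of $1-\zeta$. It takes $O(1)$ possible values, each of order $\sqrt{L/n}$. Using $\Gamma^2/\Lambda\ge2\Gamma-\Lambda$, we obtain

$$\hat t^{\,2}\Lambda\le2(1-\zeta)L,\qquad\hat t\,\Gamma\ge(1-\zeta)^2\sqrt{2nVL}.\tag{14}$$

**Step 4: The displaced output is decodable.** Fix $(F,W)$ and $0\le t<1$. The map $\Psi_t:\mathbf Y\mapsto\mathbf Y+t\mathbf v$ is smooth and triangular, with diagonal derivatives in $[1-t,1+t]$. It is therefore a diffeomorphism of $\mathbb R^n$, with Jacobian $\mathsf J_t=\prod_i(1+t\dot v_i)$. Writing $\varphi_n$ for the noise density,

$$\log\frac{\varphi_n(\mathbf Y-\mathbf X)}{\varphi_n(\Psi_t(\mathbf Y)-\mathbf X)\,\mathsf J_t}=t\,\Xi+\frac{t^2\Lambda}{2}+O(nt^3).$$

On $\mathcal A\cap\{\hat t=t\}$, this is at most $(1-\zeta/2)L$ for large $n$. Changing variables for each $(F,W,\mathbf X)$ gives

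$$\Pr[\mathcal A,\ \hat t=t,\ \text{the decoder errs at }\Psi_t(\mathbf Y)]\le e^{(1-\zeta/2)L}e^{-L}.$$

Let $\mathcal A'\subset\mathcal A$ be the event that $\Psi_{\hat t}(\mathbf Y)$ is decoded correctly. Summing over the values of $\hat t$ shows that $\Pr[\mathcal A']\to1$.

Set $\sigma=\hat t$ on $\mathcal A'$ and $\sigma=0$ elsewhere, and put $\mathbf Y'=\mathbf Y+\sigma\mathbf v$. If $\sigma\ne0$, then $(F,\mathbf Y')$ determines $W$. If $\sigma=0$, then $\mathbf Y'=\mathbf Y$. Consequently,

$$H(W|F,\mathbf Y')\le H(\sigma)+H(W|F,\mathbf Y,\sigma)\le H(W|F,\mathbf Y)+O(1).\tag{15}$$

**Step 5: The divergence decreases.** Conditioning on $\sigma$ and changing variables,

$$h(\mathbf Y'|F,W)\ge h(\mathbf Y|F,W)+\mathbb E\log\mathsf J_\sigma-H(\sigma).\tag{16}$$

Let $D_{Y'}=\mathbb E\,D(P_{\mathbf Y'|F}\|q)$. Both $\mathbf Y$ and $\mathbf Y'$ satisfy the identity

$$D_Y=\frac n2\log\frac{2\pi}{\beta}+\frac\beta2\,\mathbb E\|\mathbf Y\|^2-h(\mathbf Y|F,W)-I(W;\mathbf Y|F).$$

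Apply (14)–(16) and the inequality $\log(1+x)\ge x-x^2$ for $|x|\le1/2$:

$$\begin{aligned}D_Y-D_{Y'}&\ge\mathbb E[\sigma\Gamma-\sigma^2\Lambda]-O(1)\\&\ge(1-o(1))(1-\zeta)^2\sqrt{2nVL}-O(L).\end{aligned}\tag{17}$$

**Step 6: Comparison with Eve.** We may generate $\mathbf Z$ from $\mathbf Y$ through the kernel $\mathcal K(\mathbf y)=\mathcal N(\sqrt g\,\mathbf y,(1-g)I)$, using fresh noise. This kernel maps $q$ to $q'$. Data processing, the chain rule and convexity give

$$\begin{aligned}D_Z&\le\mathbb E\,D(P_{\mathbf Y'\mathbf Z|F}\,\|\,q\times\mathcal K)\\&\le D_{Y'}+\mathbb E\,D\big(\mathcal K(\mathbf Y)\,\|\,\mathcal K(\mathbf Y')\big)\\&=D_{Y'}+\frac{g}{2(1-g)}\,\mathbb E\|\mathbf Y-\mathbf Y'\|^2.\end{aligned}$$

By (14), the last term is $O(L)=o(\sqrt{nL})$. Combining this with (17) and letting $\zeta\downarrow0$ proves (10). ∎

**Remark 8.** For $g=0$, Theorem 7 and Lemma 5 give a sharp Gaussian form of the phenomenon in [10]. Let $\epsilon$ be as in Theorem 1. Among stochastic encoders that convey a rate tending to $\mathsf C(P)-\mathsf C(S)$ with error probability $\epsilon$, the least possible value of $n\mathsf C(P)-I(\mathbf X;\mathbf Y)$ is asymptotic to $\sqrt{2nV(P,S)L}$.

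### B. From one block to many

Take any code and a hop with $C_k=C_s$ and $V(P_k,S_k)=V_s$. Drop the index $k$ and let $F_j=\mathbf Y^{[j-1]}$. We first check that each message must cross this hop within a single block.

- On hop 1, $W_j$ is independent of $F_j$. It can be decoded from $(F_j,\mathbf Y_j)$ with error probability at most $\epsilon$, because the relay can simulate hop 2 and Bob.
- On hop 2, $W_{j-1}$ is independent of $F_j$ by the block Markov restriction, and Bob decodes it from $(F_j,\mathbf Y_j)$.

The inputs to the hop are independent of its noises. We may thus couple Eve's observations as degraded versions of the receiver's, without changing the leakage on that hop. Under this coupling, $h(\mathbf Z_j|\mathbf Z^{[j-1]})\ge h(\mathbf Z_j|F_j)$. Fano's inequality and degradedness give

$$\begin{aligned}&(B-j_0)\big[(1-\epsilon)\log M-\log2\big]-I_B\\&\quad\le I(W^{[B]};\mathbf Y^{[B+1]})-I(W^{[B]};\mathbf Z^{[B+1]})\\&\quad\le I(\mathbf X^{[B+1]};\mathbf Y^{[B+1]})-I(\mathbf X^{[B+1]};\mathbf Z^{[B+1]})\\&\quad\le\sum_{j=1}^{B+1}\big[I(\mathbf X_j;\mathbf Y_j|F_j)-I(\mathbf X_j;\mathbf Z_j|F_j)\big].\end{aligned}$$

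Each summand is at most $n\mathsf C(P)$, and all but $j_0+1$ of them belong to the messages $W^{[B]}$. Let $B\to\infty$ with $n$ fixed. Some message block must satisfy

$$I(\mathbf X_j;\mathbf Y_j|F_j)-I(\mathbf X_j;\mathbf Z_j|F_j)\ge(1-\epsilon)\log M-1-\limsup_B\frac{I_B}{B}.$$

We may assume $\log M\ge nC_s-\sqrt{2nV_sL}$, since otherwise there is nothing to prove. Theorem 7, with $S=gP$, then applies to this block and yields

$$(1-\epsilon)\log M\le nC_s-(1-o(1))\sqrt{2nV_sL}.$$

Finally, $\epsilon\log M=O(\sqrt n)=o(\sqrt{nL})$. The argument applies equally to one-hop codes, and Theorem 1 is proved. ∎

### C. Proof of Proposition 2

Fix $\zeta\in(0,1)$ and put $t=\sqrt{(1-\zeta)L/(nP(P+2))}$. Run the decoder on the channel

$$\mathbf Y'=(1-2t)\mathbf X+(1+Pt)\mathbf N.$$

Its log-likelihood ratio with respect to the true channel is

$$\tfrac12\|(1+Pt)\mathbf N-2t\mathbf X\|^2-\tfrac12\|\mathbf N\|^2-n\log(1+Pt).$$

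Given $\mathbf X$, this has mean at most $nt^2P(P+2)=(1-\zeta)L$. By Gaussian and chi-square tail bounds, it exceeds $(1-\zeta/2)L$ with probability exponentially small in $L$. Since $\log n=o(L)$, the error probability on $\mathbf Y'$ is therefore $o(1/n)$.

The new SNR is $P'=P(1-2t)^2/(1+Pt)^2$, which exceeds $S$ for large $n$. The Gaussian wiretap converse [5] states that

$$I(W;\mathbf Y')-I(W;\mathbf Z)\le n[\mathsf C(P')-\mathsf C(S)].$$

Moreover, $n[\mathsf C(P)-\mathsf C(P')]\sim\sqrt{2(1-\zeta)nV(P,0)L}$. Apply Fano's inequality and let $\zeta\downarrow0$. ∎

## VII. Conclusion and Future Work

In the model and error range of Theorem 1, the block length needed at gap $\delta$ from secrecy capacity is asymptotically $2V_s\log(1/\epsilon)/\delta^2$. It does not depend on the permitted total leakage. Dependence between blocks, which made multiblock equivocation calculations necessary in [2], is also what allows a code to beat the single-block bound of Proposition 2.

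Our scheme needs a start-up period that depends on $\eta$, and memory that grows with time. The best constant under bounded memory remains open, as does the single-block, fixed-error problem of [6]. The converse uses the fact that each message crosses a hop within one block, so it does not cover longer windows or relays that react within a block. Discrete channels would need a substitute for the invertible displacement of Section VI. The "weak" relay of [2], with a direct link and compress-forward, is a further step, since its secrecy capacity is not known in general.
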